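# Can We Compute Which Invariance to Transfer? An Undecidability Theorem for Causal Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When some causal mechanisms may change after deployment, one would like a predictor with the least worst-case risk. Liu et al. (2023) look for one by maximizing the risk of each stable subset over interventions on the mutable variables, and then comparing the subsets. This leaves a basic question open: *can the selection be carried out with any guarantee?* We show that in general it cannot. For every constant $\kappa$, there is a fixed DAG with two finite-valued mutable variables on which no algorithm finds a subset whose worst-case risk is within a factor $\kappa$ of the best. This holds even when the algorithm is given the exact structural equations, as ReLU networks with rational weights, and even when it may return a predictor that comes from no subset. The number two is sharp: with one mutable variable, the worst-case risk of any given semialgebraic predictor is computable. Our proof converts a Diophantine equation into finitely many local tests on finite-valued functions of real variables, and hides these tests in the mutable mechanisms.

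## 1 Introduction

A model trained in one environment is often used in another, where part of the data generating process has changed. A causal graph can specify which part: *stable* variables keep their mechanisms, while *mutable* ones may follow any mechanism. A predictor is then judged by its worst-case risk over these changes.

For example, suppose that a diagnostic result depends on two hospital protocols. Each protocol is set by a different department, from different measurements, and each can differ at a new hospital. Whether we should rely on the result depends on how badly the two protocols, acting together, can distort it.

For such problems, Subbaswamy et al. (2019) proposed to intervene on the mutable variables and condition on a subset of the stable ones. Liu et al. (2023) showed that the whole stable set is not always the best subset. To find the best one, they express each worst-case risk as a maximum over Borel intervention functions, optimize a neural network in place of these functions, and search over equivalence classes of subsets. They also show that the objective is identifiable, and that some graphs have only polynomially many classes. A natural next step would be a guarantee for the optimization. We therefore ask: *how close to the optimal worst-case risk can any algorithm be guaranteed to come?*

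We prove that no constant factor can be guaranteed, with any amount of computation. The obstacle appears on a fixed graph, so the number of subsets is constant. It comes from two mutable variables that read different continuous parents. The worst-case environment must coordinate them, and we make the possibility of coordination equivalent to the solvability of a Diophantine equation.

**Contributions.**

1. We prove that neither a subset nor an arbitrary explicit predictor can be computed with worst-case risk within a constant factor of the best subset's. To our knowledge, the computational barriers previously known for invariant prediction are NP-hardness results.
2. We prove that the worst-case risk cannot be approximated, and that no computable network size suffices for the optimization over intervention functions.
3. We show that two features of the construction are necessary. The risk becomes computable with one mutable variable, or with finite-valued mutable variables and computable continuous densities.

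## 2 Related work

**Causal minimax prediction.** Optimality of invariant and interventional predictors has been studied by Rojas-Carulla et al. (2018), Subbaswamy et al. (2022), Liu et al. (2023) and Kühne et al. (2026). Thams et al. (2022) and Jalaldoust et al. (2024) evaluate worst-case risks by optimizing over mechanisms. Our graph extends the triangle in Claim 4.6 of Liu et al. The closest lower bound is that of Gu et al. (2025), who show that deciding whether a nontrivial invariant linear predictor exists is NP-hard.

**Teams and two-prover games.** Mutable variables with different parents act as a team with decentralized information. Finite and Lipschitz team problems are intractable but solvable (Tsitsiklis & Athans, 1985; Papadimitriou & Tsitsiklis, 1986). Quantized policies are asymptotically optimal under mild conditions (Saldi et al., 2017). Classical two-prover proofs capture NEXP (Babai et al., 1991), and undecidability is known with entanglement (Ji et al., 2020) or an infinite horizon (Madani et al., 2003). Our game is classical, has one round and has finitely many answers. The difficulty also differs from the noncomputability of conditioning (Ackerman et al., 2019), since our whole-set predictor is an explicit finite table.

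**Property testing.** We use the linearity test of Blum et al. (1993), made approximate by the argument of Hyers (1941); see also Ergün et al. (2001). We pass from tests to two provers as in Fortnow et al. (1994). Our multiplication test is built from bracket polynomials, familiar from higher-order Fourier analysis (Green & Tao, 2008). The identity behind it expresses a cup product in the measurable cohomology of the circle (see Austin & Moore, 2013), but we use none of that theory.

## 3 Preliminary

We use the setting of Liu et al. (2023). A DAG $G$ has a scalar target $Y$ and scalar covariates, divided into a stable set $S$ and a mutable set $M$. The target and the stable variables have fixed structural equations with independent noises. An environment $e$ assigns to each mutable variable an arbitrary conditional law on its range, given its own parents. The worst-case risk of a predictor is

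$$\mathcal R(f):=\sup_e \mathbb E_{P^e}\big[(Y-f(\mathbf X))^2\big].$$

By conditioning on the private noises of the mutable variables, we may restrict the supremum to Borel interventions $X_i=h_i(\mathbf{Pa}(X_i))$, $i\in M$. This is the optimization in Thm. 4.8 of Liu et al. For $S'\subseteq S$, let

$$f_{S'}(\boldsymbol x):=\mathbb E[Y\mid \boldsymbol x_{S'},do(\boldsymbol x_M)],\qquad \mathcal R_{S'}:=\mathcal R(f_{S'}),\qquad \mathcal R^*:=\min_{S'\subseteq S}\mathcal R_{S'}.$$

When the mutable variables are finite-valued, these risks do not depend on the version of the conditional expectation.

To discuss algorithms, we need finite descriptions of models and predictors.

**Definition 3.1 (ReLU model).** Each variable ranges over a finite union of compact rational intervals, possibly single points. Each noise is a tuple of independent variables, each uniform on $[0,1]$ or on a finite set of integers. The equations of $Y$ and of the stable variables are ReLU networks with rational weights.

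These equations are continuous and bounded, as Liu et al. assume.

**Definition 3.2 (Explicit predictor).** We call a function *semialgebraic* if its graph is given by a first-order formula over the reals with rational coefficients. A bounded predictor is *explicit* if it is given by such a formula, or is continuous and given by a program that evaluates it to any accuracy.

This covers tables, decision trees and neural networks with rational parameters.

**Results used.** We rely on the following theorems.

- *Hilbert's tenth problem* (see Matiyasevich, 1993). There is an integer polynomial $D$ such that no algorithm decides, given $n\ge1$, whether $D(n,\cdot)$ has an integer zero. Naming intermediate values gives an equivalent system $\Phi_n$. It consists of $z_1=n$ and a fixed list of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$. We call $n$ *solvable* if $\Phi_n$ has an integer solution.
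- *Parallel repetition* (Raz, 1998). Given $\delta>0$ and two finite answer sets, there is $\gamma<1$ with the following property. If a finite two-player game with these answer sets has value at most $1-\delta$, then $t$ independent copies can all be won with probability at most $\gamma^t$. The constant $\gamma$ does not depend on the questions.
- *Real algebra* (Tarski, 1951; van den Dries, 1998). First-order sentences over the reals are decidable. A semialgebraic family of univariate functions has a uniformly bounded number of monotone pieces. A semialgebraic family of nonempty sets has a semialgebraic choice function.

## 4 Undecidability of the optimal subset

We first state the lower bound and its consequences. We then give the construction in three steps: from equations to tests, from tests to a game, and from the game to a causal model.

**Theorem 4.1 (No computable approximation).** *For every integer $\kappa\ge1$, there are a DAG $G_\kappa$ with two finite-valued mutable variables and a computable sequence of ReLU models $\mathcal M_1,\mathcal M_2,\dots$ on $G_\kappa$ with the following property. No algorithm, given $\mathcal M_n$, performs any one of these tasks for all $n$:*

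1. *return a subset $S'$ with $\mathcal R_{S'}\le\kappa\mathcal R^*$;*
2. *return an explicit predictor $f$ with $\mathcal R(f)\le\kappa\mathcal R^*$;*
3. *decide whether $\mathcal R_S\le 1/(1000\kappa^2)$ or $\mathcal R_S\ge0.9$.*

*One of the alternatives in (3) always holds. The predictor $f_S$ is a finite table that does not depend on $n$.*

Since $\mathcal R^*$ is at least the minimax risk over all predictors, part (2) also rules out a predictor within a factor $\kappa$ of that risk. The assumptions that Liu et al. place on the training environments do not remove the obstacle.

**Proposition 4.2 (Faithful training environments).** *Parts (1) and (2) remain true when each model comes with two training environments, given by ReLU equations, that are faithful to $G_\kappa$ and differ in both mutable mechanisms.*

The theorem also limits any parameterization of the intervention functions by ReLU networks. Here network outputs are rounded to the nearest admissible value.

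**Corollary 4.3 (No computable network size).** *There is no computable $s(n)$ such that, for every $\mathcal M_n$, the supremum of the risk of $f_S$ over intervention networks with at most $s(n)$ units and arbitrary real weights is at least $\mathcal R_S/\kappa$.*

**From equations to tests.** Write $\|a\|$ for the distance from $a$ to the nearest integer and $\{a\}$ for its fractional part. For $v,w\in[0,1)$ and a function $g$ on $[0,1)$, define

$$c:=\lfloor v+w\rfloor,\qquad v\oplus w:=v+w-c,\qquad \partial g:=g(v)+g(w)-g(v\oplus w).$$

In particular, $\partial\,\mathrm{id}=c$ is the carry. Fix $q=4000$, $\tau=4/q$ and $\Sigma=\{0,1/q,\dots,1-1/q\}$.

**Definition 4.4 (Tables and tests).** The *tables* are a Borel function $g_i:[0,1)\to\Sigma$ for each unknown of $\Phi_n$, and a Borel function $F:[0,1)^2\to\Sigma$ for each product equation. With $u,v,w$ independent and uniform, the *tests* are as follows.

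- **(T1)** For each unknown: $\|\partial g_i\|\le\tau$.
- **(T2)** For each equation $z_i=b$, where $b\in\{1,n\}$: $g_i(u)=\lfloor q\{bu\}\rfloor/q$.
- **(T3)** For each equation $z_i+z_j=z_k$: $\|g_i(u)+g_j(u)-g_k(u)\|\le\tau$.
- **(T4)** For each product equation: $\|F(v,u)+F(w,u)-F(v\oplus w,u)\|\le\tau$.
- **(T5)** For each equation $z_iz_j=z_k$, with $\hat c$ the integer nearest to $\partial g_j$ (ties broken downward):

$$\big\|F(u,v)+F(u,w)-F(u,v\oplus w)-c\,g_k(u)+\hat c\,g_i(u)\big\|\le\tau .$$

The number $m$ of tests does not depend on $n$, and each test reads at most eight values.

**Example 4.5.** An integer $z$ is stored as the frequency of the function $\{zu\}$. A table with a fixed alphabet can thus hold an integer of any size. A product is certified by $F(u,v)=\{z_i\lfloor z_jv\rfloor u\}$. This function is additive in $u$ modulo one. Its failure to be additive in $v$ involves only two carries and the values $\{z_iu\}$ and $\{z_iz_ju\}$, and (T5) checks that relation.

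**Proposition 4.6 (Local tests).** *If $n$ is solvable, some tables pass every test almost surely. Otherwise, any tables fail some test with probability greater than $1/2000$.*

**From tests to a game.** One player is asked for all the values that a test reads, and the other is asked for one of them. Repeating this game gives the following.

**Proposition 4.7 (A game with an undecidable value).** *For every $\varepsilon>0$ there are two-player games $\Gamma_n$ with these properties.*

1. *The questions $\mathbf Q_A,\mathbf Q_B$ and a finite-valued label $\Lambda$ are subvectors of a random vector $\mathbf Q$. It is generated by ReLU equations computable from $n$, on a DAG that does not depend on $n$.*
2. *The answers lie in finite cyclic groups $\mathcal A,\mathcal B$, and the players win when $V(\Lambda,a,b)=1$. Neither these groups nor the predicate $V$ depends on $n$. For each label and each $a$, at most an $\varepsilon$ fraction of the answers $b$ win.*
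3. *If $n$ is solvable, some Borel strategies win almost surely. Otherwise, all Borel strategies win with probability at most $\varepsilon$.*

**From the game to a causal model.** Let $p=1/(100\kappa)$ and take $\varepsilon=p^2$. Let $H\sim\mathrm{Bernoulli}(p)$, and let the key $K=(K_A,K_B)$ be uniform on $\mathcal A\times\mathcal B$. These are independent of each other and of $\mathbf Q$, and they form the noise of the root vertex

$$Y:=H+\iota(K),$$

where $\iota$ is an injection into the rationals in $[0,p]$. Thus $Y$ determines $H$ and $K$.

The mutable variable $A\in\mathcal A$ has parents $(Y,\mathbf Q_A)$, and the mutable variable $B\in\mathcal B$ has parents $(Y,\mathbf Q_B)$. The stable covariates are $\mathbf Q$ and a binary variable $X_0$ with parents $(Y,A,B,\Lambda)$:

$$X_0:=\max\{H,W\},\qquad W:=V(\Lambda,\,A-K_A,\,B-K_B).$$

This defines $\mathcal M_n$. One can view $X_0$ as a diagnostic test for $H$ that gives a false positive whenever the mutable variables win the game. The key acts as a one-time pad. It lets an environment conceal from the predictor whether the game was won, although the predictor sees every covariate.

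For a predictor $f$, let $\bar f$ be its mean when $X_0$ is set to $1$ and $(A,B)$ is uniform and independent of $\mathbf Q$. This number measures how far $f$ trusts a positive result.

**Claim 4.8.** *In $\mathcal M_n$, the following hold.*

1. *We have $\mathbb EY\le2p$ and $\mathcal R_\emptyset\le p$. If $S'$ omits $X_0$, then $f_{S'}\le2p$. If $S'$ contains $X_0$, then $|f_{S'}-X_0|\le p$.*
2. *If $n$ is not solvable, then $\mathcal R_S\le10p^2$, and every $f$ with $\bar f\le2/3$ has $\mathcal R(f)\ge p/9$.*
3. *If $n$ is solvable, then every $f$ has $\mathcal R(f)\ge(\bar f-\mathbb EY)^2$.*

So a good predictor must trust a positive result exactly when $\Phi_n$ has no solution. The proofs are in Appx. A and B.

## 5 When the worst-case risk is computable

The construction uses two mutable variables, and some of its stable mechanisms are free of noise. We now show that neither feature can be dropped from Thm. 4.1(3).

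**Theorem 5.1 (One mutable variable).** *There is an algorithm that computes $\mathcal R(f)$ to any accuracy, given a ReLU model with one mutable variable and a bounded semialgebraic predictor $f$. Hence it can select a predictor from a finite list of such predictors, with arbitrarily small excess risk.*

The proof also covers a vector-valued mutable variable whose coordinates share their parents. The difficulty therefore comes from the two mechanisms having different information.

The second result follows from a standard discretization argument for team problems (cf. Papadimitriou & Tsitsiklis, 1986; Saldi et al., 2017).

**Proposition 5.2 (Continuous densities).** *Suppose that the mutable variables are finite-valued, and that every other variable is finite-valued or ranges over $[0,1]$. Suppose that we are given programs for a continuous predictor $f$ and for a continuous density of $(Y,\mathbf X_S)$ under each $do(\boldsymbol x_M)$, with respect to the product of Lebesgue and counting measures. Then $\mathcal R(f)$ is computable to any accuracy.*

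## 6 Conclusion

We have shown that, in ReLU models, causal minimax learning admits no algorithm with a constant-factor guarantee. This is true for a known model on a fixed graph with two mutable variables. A guarantee for optimizing over intervention functions therefore needs further assumptions, such as those of Sec. 5. Our models are artificial, and they do not imply that the method of Liu et al. performs poorly on typical data. It remains open to characterize the DAGs on which the worst-case risk of a ReLU model is always computable.

## Appendix A. Tests and games

### A.1 Preliminary results on additive functions

For a nonzero integer $\xi$, the variable $\{\xi u\}$ is uniform. Hence, for every integer $\xi$,

$$P(\|\xi u\|\le1/8)>1/4\quad\Longrightarrow\quad\xi=0. \tag{1}$$

**Lemma A.1 (Approximate linearity).** *Let $g:[0,1)\to\mathbb R$ be Borel, with $P(\|\partial g\|>\tau)\le\eta<1/6$. Then some integer $\xi$ satisfies $P(\|g(u)-\xi u\|>9\tau)\le2\eta$.*

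*Proof.* Regard $g$ as a map from $\mathbb T=\mathbb R/\mathbb Z$ to itself, and let $D_a(u):=g(u+a)-g(u)$.

For independent uniform $u,u'$, the pairs $(u+a,u')$ and $(u,u'+a)$ are both uniform and have the same sum. So $\|D_a(u)-D_a(u')\|\le2\tau$ with probability at least $1-2\eta$. Fixing a suitable $u'$ gives, for every $a$, an element $g^*(a)\in\mathbb T$ with

$$P\big(\|D_a(u)-g^*(a)\|>2\tau\big)\le2\eta .$$

Since $D_{a+b}(u)=D_a(u+b)+D_b(u)$ and $6\eta<1$, we get $\|g^*(a+b)-g^*(a)-g^*(b)\|\le6\tau$ for all $a,b$.

Let $d(a)\in[-6\tau,6\tau]$ be the real number representing $g^*(2a)-2g^*(a)$, and define

$$\chi(a):=g^*(a)+\sum_{j\ge0}2^{-j-1}d(2^ja)\pmod 1 .$$

Then $\|\chi-g^*\|\le6\tau$ and $\chi(2a)=2\chi(a)$. The defect $\Delta(a,b):=\chi(a+b)-\chi(a)-\chi(b)$ satisfies $\|\Delta\|\le24\tau<1/4$ and $\Delta(2a,2b)=2\Delta(a,b)$. Since $\|2x\|=2\|x\|$ whenever $\|x\|\le1/4$, repeated doubling forces $\Delta=0$. Thus $\chi$ is a homomorphism.

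As $a\to0$, we have $D_a\to0$ in probability, by continuity of translation. So $\|g^*(a)\|\le3\tau$ and $\|\chi(a)\|\le9\tau<1/4$ on some interval $|a|<r$. Doubling gives $\|\chi(a)\|\le2^{-j}/4$ for $|a|<2^{-j}r$. Hence $\chi$ is continuous, and $\chi(a)=\xi a$ for an integer $\xi$.

By Markov's inequality, all $a$ outside a set of measure $2\eta$ satisfy $P(\|D_a(u)-g(a)\|>\tau)\le1/2$. For these $a$, the inequality $1/2+2\eta<1$ gives $\|g(a)-g^*(a)\|\le3\tau$. Therefore $\|g(a)-\xi a\|\le9\tau$. ∎

**Lemma A.2 (Real-valued additive functions).** *If a Borel function $\psi:[0,1)\to\mathbb R$ is nonzero almost everywhere, then $P(\partial\psi\ne0)\ge1/4$.*

*Proof.* Let $\sigma$ be the probability that $\psi(v)$ and $\psi(w)$ have the same sign. By independence, $\sigma\ge1/2$. If they have the same sign and $\partial\psi=0$, then $\psi(v\oplus w)$ has the sign of $\psi(v)$ and a strictly larger absolute value. But $v$ and $v\oplus w$ are also independent and uniform. By symmetry, the last event has probability at most $\sigma/2$. Hence $P(\partial\psi\neq0)\ge\sigma/2\ge1/4$. ∎

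### A.2 Proof of Prop. 4.6: Local tests

**Solvable case.** Given a solution, first consider the unrounded functions $g_i(u)=\{z_iu\}$ and $F(u,v)=\{z_i\mu(v)u\}$, where $\mu(v):=\lfloor z_jv\rfloor$. The expressions in (T1), (T3) and (T4) are integers.

Since $g_j=z_j\,\mathrm{id}-\mu$, we have $\hat c=\partial g_j=z_jc-\partial\mu\in\{0,1\}$. Therefore, modulo one,

$$F(u,v)+F(u,w)-F(u,v\oplus w)\equiv z_iu\,(z_jc-\hat c)\equiv c\,g_k(u)-\hat c\,g_i(u).$$

So the expression in (T5) is also an integer.

Now round all values down to $\Sigma$. This does not change $\hat c$, and it changes each tested expression by less than $4/q=\tau$. It also makes (T2) hold.

**Unsolvable case.** Suppose that every test fails with probability at most $\eta:=1/2000$. We construct a solution of $\Phi_n$.

By (T1) and Lemma A.1, there are integers $\xi_i$ such that $\|g_i(u)-\xi_iu\|\le9\tau$ except with probability $2\eta$.

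For an equation $z_i=b$, test (T2) gives $\|(\xi_i-b)u\|\le10\tau$ except with probability $3\eta$. For an equation $z_i+z_j=z_k$, test (T3) gives $\|(\xi_i+\xi_j-\xi_k)u\|\le28\tau$ except with probability $7\eta$. By (1), the integers $\xi_i$ satisfy both kinds of equation.

It remains to consider an equation $z_iz_j=z_k$.

**i) Decoding the tables.** Call $s\in[0,1)$ *regular* if

$$\|g_j(s)-\xi_js\|\le9\tau\quad\text{and}\quad P\big(\|\partial F(\cdot,s)\|>\tau\big)\le0.01 .$$

By (T4) and Markov's inequality, the irregular points have measure at most $102\eta$. For regular $s$, there are integers $\mu(s)$ and $\nu(s)$ with

$$|g_j(s)-\xi_js+\mu(s)|\le9\tau,\qquad P\big(\|F(u,s)-\nu(s)u\|>9\tau\big)\le0.02 .$$

The second integer comes from Lemma A.1 and is unique by (1). Set $\mu=\nu=0$ at irregular points. Both functions are Borel, since each level set is Borel by Fubini's theorem.

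**ii) An identity between integers.** Call $(v,w)$ *typical* if $v$, $w$ and $v\oplus w$ are regular and (T5) fails with probability at most $0.01$ over $u$. A pair is typical with probability at least $1-406\eta>3/4$.

Fix a typical pair. Then $\partial g_j$ is within $27\tau$ of the integer $\xi_jc-\partial\mu$, so

$$\hat c=\xi_jc-\partial\mu .$$

Also $|\hat c|\le2$, because $g_j$ takes values in $[0,1)$. Substitute the linear approximations of $F$, $g_k$ and $g_i$ into (T5). Except with probability $0.01+0.06+4\eta$ over $u$, we obtain

$$\big\|(\partial\nu-c\,\xi_k+\hat c\,\xi_i)\,u\big\|\le(1+27+9+18)\tau<1/8 .$$

By (1), the coefficient of $u$ is zero. With $\rho:=\xi_k-\xi_i\xi_j$, this reads

$$\partial\nu=\rho\,c+\xi_i\,\partial\mu .$$

**iii) The product is correct.** Let $\psi(s):=\nu(s)-\xi_i\mu(s)-\rho s$. Since $\partial\,\mathrm{id}=c$, we have $\partial\psi=0$ on all typical pairs. If $\rho\ne0$, then $\psi(s)=0$ requires $\rho s$ to be an integer, so $\psi$ is nonzero almost everywhere. This contradicts Lemma A.2. Hence $\xi_i\xi_j=\xi_k$, and $(\xi_i)$ solves $\Phi_n$. ∎

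### A.3 Proof of Prop. 4.7: A game with an undecidable value

**Sampling a test.** The *seed* consists of the following independent uniform root variables:

- a test index $T\in\{1,\dots,m\}$;
- integers $C\in\{0,\dots,q-1\}$ and $N\in\{0,\dots,n-1\}$;
- reals $U_1,U_2,U_3\in[0,1]$.

Let $c=C\bmod2$, $s_1=\min(U_2,U_3)$ and $s_2=|U_2-U_3|$. Set $(v,w)=(s_1,s_2)$ if $c=0$, and $(v,w)=(1-s_1,1-s_2)$ if $c=1$. Then $(v,w)$ is uniform on the square, and almost surely its carry is $c$.

Set $u=U_1$, except in (T2). There, use $u=(C+U_1)/q$ for $z_i=1$, and $u=(N+(C+U_1)/q)/n$ for $z_1=n$. In both cases $u$ is uniform, and (T2) almost surely reads $g_i(u)=C/q$. Thus whether a list of values passes depends only on those values and $(T,C)$.

**The basic game.** A *query* consists of a table name and a point of $[0,1]^2$, with second coordinate zero for the tables $g_i$. Pad the query list of each test to length eight by repetition. A tuple in $\Sigma^8$ *passes* if it satisfies the test and gives equal values to repeated queries.

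Let $J$ be a further root variable, uniform on $\{1,\dots,8\}$. The first player receives the seed and answers $a\in\Sigma^8$. The second receives the $J$-th query and answers $b\in\Sigma$. They win if $a$ passes and $a_J=b$. The label is $(T,C,J)$.

For each value $x$ of the finite-valued roots, each coordinate of the query is a rational ReLU network $\phi_x$ of $(U_1,U_2,U_3)$. Writing $x'$ for the actual value of those roots, the networks combine into

$$\sum_x\Big[\mathrm{ReLU}\big(\phi_x-L\|x'-x\|_1\big)-\mathrm{ReLU}\big(-\phi_x-L\|x'-x\|_1\big)\Big]$$

for a large enough $L$. So the query consists of three scalar variables with ReLU equations. The same formula represents any rational-valued function of finite-valued arguments, including the equations of $Y$ and $X_0$.

If $n$ is solvable, both players use the tables of Prop. 4.6 and win almost surely. Otherwise, the second player's strategy defines tables that fail a random test with probability at least $1/(2000m)$. On that event, $a$ either fails the test or disagrees with the tables in some position. The value of the game is therefore at most $1-\delta$, where $\delta:=1/(16000m)$.

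**Repetition.** Let $\Gamma_n$ consist of $t$ independent copies, all of which must be won, and identify its answer sets with cyclic groups. To apply Raz's theorem, we approximate the basic game by finite games.

In the game of level $l$, the second player receives the table name and the dyadic cell of side $2^{-l}$ that contains the query point. The first player receives $(T,C,N)$, the dyadic cells of $U_1,U_2,U_3$, and the coarsened versions of all eight queries. They win if $a$ passes and $a_j=b$ for every position $j$ whose coarsened query equals the second player's question.

A win at level $l$ is a win in the basic game. So for unsolvable $n$, the finite game has value at most $1-\delta$. Its $t$-fold repetition has value at most $\gamma^t$, with $\gamma<1$ independent of $l$ and $n$.

Now fix Borel strategies for $\Gamma_n$. The coarsened questions generate the Borel $\sigma$-algebras as $l\to\infty$. Hence the strategies agree with level-$l$ strategies except with probability $o(1)$. Distinct queries of a test are almost surely different, so they share a cell with probability $o(1)$. Outside these events, a win in $\Gamma_n$ is a win in the repeated finite game. The strategies therefore win with probability at most $\gamma^t$.

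Choose $t$ with $\max(\gamma^t,q^{-t})\le\varepsilon$. For each label and each $a$, at most one of the $q^t$ answers $b$ wins. This completes the proof. ∎

## Appendix B. Causal minimax lower bounds

### B.1 Proof of Claim 4.8: Risks in the causal model

**(1)** We have $Y-H\in[0,p]$, so $\mathbb EY\le2p$. Under $do(A,B)$, the target is independent of $\mathbf Q$. Hence $f_{S'}=\mathbb EY$ when $S'$ omits $X_0$. In particular,

$$\mathcal R_\emptyset=\mathrm{Var}(Y)\le p(1-p)+p^2/4\le p .$$

Now suppose that $S'$ contains $X_0$. If $X_0=0$, then $H=0$ and $f_{S'}\in[0,p]$.

Consider $X_0=1$. Under $do(A,B)$, the key is uniform and independent of $(H,\mathbf Q)$. By Prop. 4.7(2), the probability $\pi$ of $W=1$, given $H=0$ and any subvector of $\mathbf Q$, is at most $p^2$. The posterior probability of $H=1$ is therefore

$$\frac{p}{p+(1-p)\pi}\ge\frac1{1+p}\ge1-p .$$

Hence $f_{S'}\in[1-p,1+p]$.

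**(2)** Fix an environment, and condition on $Y$ and the private noises of $A$ and $B$. Then $A-K_A$ and $B-K_B$ are Borel strategies for $\Gamma_n$, so $P(W=1)\le p^2$. By (1), $|Y-f_S|\le|H-X_0|+2p\le W+2p$. Thus $\mathcal R_S\le2p^2+8p^2=10p^2$.

For the lower bound, take the environment in which $A$ and $B$ are uniform noise. Given $H=1$, we have $Y\ge1$ and $X_0=1$, and $f$ has mean $\bar f$. If $\bar f\le2/3$, Jensen's inequality gives $\mathcal R(f)\ge p/9$.

**(3)** Let $\alpha,\beta$ be strategies that win almost surely. Take the environment

$$A=\alpha(\mathbf Q_A)+K_A,\qquad B=\beta(\mathbf Q_B)+K_B .$$

Then $X_0=1$ almost surely, and $(A,B)$ is uniform and independent of $\mathbf Q$. So $f$ has mean $\bar f$, and Jensen's inequality gives the bound. ∎

### B.2 Proof of Thm. 4.1: No computable approximation

Suppose that $\mathcal R(f)\le\kappa\mathcal R^*$. We apply Claim 4.8.

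- If $n$ is not solvable, then $\mathcal R(f)\le10\kappa p^2=p/10$. Hence $\bar f>2/3$.
- If $n$ is solvable, then $\mathcal R(f)\le\kappa p=1/100$. Hence $\bar f\le2p+1/10<1/3$.

For $f=f_{S'}$, we have $\bar f\ge1-p$ if $S'$ contains $X_0$, and $\bar f\le2p$ otherwise. A subset returned in task (1) therefore contains $X_0$ exactly when $n$ is not solvable.

For an explicit $f$, the number $\bar f$ is computable to any accuracy. This follows from Lemma C.1 if $f$ is semialgebraic. If $f$ is given by a program, it follows from Riemann sums, since a computable function on a compact cube has a computable modulus of continuity. So task (2) would also decide solvability.

For task (3), we have $\mathcal R_S\le10p^2=1/(1000\kappa^2)$ when $n$ is not solvable, and $\mathcal R_S\ge(1-3p)^2>0.9$ when it is.

Each task thus contradicts the undecidability of Hilbert's tenth problem. Finally, $f_S$ is a function of the finite-valued variables $(\Lambda,A,B,X_0)$. It is determined by $p$, $\iota$ and $V$, none of which depends on $n$. ∎

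### B.3 Proof of Prop. 4.2: Faithful training environments

Fix a binary Bayesian network that is faithful to $G_\kappa$ and has rational parameters. One exists because the unfaithful parameters lie in a proper algebraic set (Meek, 1995).

Run this network independently of $\mathcal M_n$, and store each bit in the corresponding vertex. For a covariate, add the bit times a constant larger than the diameter of its range. For $Y$, make the bit an additional argument of the injection $\iota$. Both parts of each variable can be decoded by a ReLU network, so the result is a ReLU model.

In the two training environments, the bits of $A$ and $B$ follow the binary network. Their original parts are independent noises, uniform in one environment and non-uniform in the other. Each training law is then a product of a law on the original variables and the law of the bits. A conditional independence among the enlarged variables implies the same independence among the bits, and hence $d$-separation.

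We check that Claim 4.8 still holds. The difference $Y-H$ remains in $[0,p]$ and independent of $H$. Under $do(A,B)$, the remaining bits are independent of $(H,K,\mathbf Q)$, so they do not change the posterior of $H$. This gives part (1).

Neither of $A,B$ is an ancestor of the other. So the bits that they read are independent of $\mathbf Q$, and we may condition on these bits in the upper bound of part (2). In the lower bounds and in the definition of $\bar f$, let all bits follow the binary network. The proof in Appx. B.2 then applies to tasks (1) and (2). ∎

### B.4 Proof of Cor. 4.3: No computable network size

For a given size there are finitely many architectures. For each, the loss of $f_S$ is a bounded semialgebraic function of the weights and the noise. By Lemma C.1, the risk is approximated uniformly by a semialgebraic function of the weights. Tarski's procedure then computes its supremum to any accuracy.

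If $s(n)$ existed, this supremum would be at least $0.9/\kappa$ for solvable $n$ and at most $1/(1000\kappa^2)$ otherwise. This would decide solvability. ∎

## Appendix C. Computability results

### C.1 Proof of Thm. 5.1: One mutable variable

We first record an integration lemma. For related results on definable sets, see Koiran (1995).

**Lemma C.1 (Uniform integration).** *Given a bounded semialgebraic function $\Psi(\theta,r)$, with $r\in[0,1]^b$, and a rational $\varepsilon>0$, one can compute a grid whose Riemann sum is within $\varepsilon$ of $\int\Psi(\theta,r)\,dr$ for every $\theta$.*

*Proof.* By the uniform bound on monotone pieces, there is an integer $L$ with the following property. For no $\theta$ does an axis-parallel segment contain $L$ ordered points along which $\Psi$ alternately rises and falls. For each $L$ this is a first-order sentence, so we can find such an $L$ by search. We find a bound $R$ on $|\Psi|$ in the same way.

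The total variation on each such segment is at most $2LR$. Replace the integrals by sums with $k$ equal steps, one coordinate at a time. The total error is at most $2bLR/k$. ∎

*Proof of the theorem.* Let $\omega$ collect the noises of $Y$ and the stable variables. It ranges over a finite union of cubes. The parents of the mutable variable are $\phi(\omega)$ for a rational piecewise-affine map $\phi$. When the mutable variable equals $a$, the loss is a bounded semialgebraic function of $(\omega,a)$.

Divide the cubes into finitely many full-dimensional rational polytopes $P$ on which $\phi$ is affine. Let $E_P$ be the affine hull of $\phi(P)$. On $P$, the law of $\phi(\omega)$ is absolutely continuous on $E_P$. It gives probability zero to every affine subspace that does not contain $E_P$.

Hence, almost surely, $E_P$ is the smallest of these finitely many hulls that contains $\phi(\omega)$. Polytopes with different hulls therefore produce parent values in disjoint Borel sets. We may optimize the intervention $h$ separately for each hull.

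Fix a hull and choose rational affine coordinates $s$ on it. On each polytope with this hull, complete $s$ to rational affine coordinates $(s,r)$. Rescale to a unit cube, pad $r$ with dummy coordinates, and sum over these polytopes. Their contribution to the risk takes the form

$$\iint\Psi\big(s,h(s),r\big)\,dr\,ds,$$

where $\Psi$ is bounded, semialgebraic and computable from the input.

By Lemma C.1, the inner integral is uniformly within $\varepsilon$ of a semialgebraic function $\Psi_1(s,h(s))$. The function $\Psi_2(s):=\sup_a\Psi_1(s,a)$ is also semialgebraic. By semialgebraic choice, it is attained to arbitrary uniform accuracy by Borel functions $h$. The supremum of the contribution is thus within $\varepsilon$ of $\int\Psi_2(s)\,ds$. We compute this integral by Lemma C.1 and add the results over the hulls. ∎

### C.2 Proof of Prop. 5.2: Continuous densities

Let $\Psi(y,\boldsymbol x)$ be the loss multiplied by the density under $do(\boldsymbol x_M)$. The risk under an intervention $h$ is

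$$\sum_{\boldsymbol x_M}\int\Psi(y,\boldsymbol x)\prod_{i\in M}\mathbb 1\{x_i=h_i(\boldsymbol{pa}(x_i))\}\;d(y,\boldsymbol x_S).$$

The function $\Psi$ has a computable modulus of continuity. We can therefore replace it by a rational function that is constant on the cells of a uniform grid, with an arbitrarily small error that is uniform in $h$.

Write each continuous coordinate as a cell index plus an offset. For fixed offsets, $h$ becomes an intervention that reads only cell indices and finite-valued parents, and the approximate objective is the average over the offsets. Its supremum is therefore the maximum over these finitely many interventions, which we find by enumeration. ∎
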